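\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\Reg}{\mathrm{Regret}(T)}
\newcommand{\cost}{\mathrm{cost}}

\title{Q-Learning at the Decision Boundary:\\ Fine-Grained and Rate-Optimal Regret in Continuous MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tabular reinforcement learning, multi-step bootstrapping lets a model-free learner pay only for states at which two actions are nearly optimal. We extend this principle to continuous Markov decision processes, where it changes the exponent of the regret. Suppose that the optimal $Q$-function is $\beta$-H\"older on a $d$-dimensional domain, for any $\beta>0$, with no further assumption on the transitions. We give a model-free algorithm whose regret over $K$ episodes of length $H$ is
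$\tilde O\big(\mathrm{poly}(H)\,K^{(\beta+b)/((2+\alpha)\beta+b)}\big)$.
Here $b\le d$ is the dimension of the decision boundary and $\alpha\ge0$ is a margin exponent. The algorithm knows neither, and the exponent of $K$ is optimal for all $(\beta,b,\alpha)$. For Lipschitz problems, $b$ replaces the zooming dimension. For $\beta>1$, even the worst case $K^{(\beta+d)/(2\beta+d)}$ improves on the known rate $K^{(\beta+2d)/(2\beta+2d)}$, which needs a smoothing Bellman operator. We also construct instances on which our regret is $\tilde O(K^{\beta/(2\beta+d)})$ while UCB-based exploration incurs $\Omega(K^{(\beta+d)/(2\beta+d)})$. The main tool is an online regressor of arbitrary approximation order that amplifies errors in its targets by a factor of only $1+1/H$.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) asks an agent to maximize reward in an unknown Markov decision process (MDP). Model-free methods such as $Q$-learning do so without estimating the transition kernel. They bootstrap, fitting the value estimate at each step to the estimates at later steps. We consider episodic MDPs with continuous states or actions, and ask how much of the value function such a method has to learn.

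For tabular MDPs with $S$ states, $A$ actions, horizon $H$ and $T=HK$ steps, fine-grained gap-dependent bounds give an answer. \citet{zhang2025q} proved two bounds of the form
\begin{equation}\label{eq:tab}
O\Bigg(H^5\log(SAT)\Bigg(\sum_{h=1}^H\sum_{\Delta_h(s,a)>0}\frac1{\Delta_h(s,a)}+\frac{|Z|}{\Delta_{\min}}\Bigg)\Bigg),
\end{equation}
where $\Delta_h(s,a)$ is the suboptimality gap and $\Delta_{\min}$ is its smallest positive value. For the upper confidence bound (UCB) algorithm of \citet{jin2018q}, $Z$ is the set $Z_{\rm opt}$ of all optimal state-action-step triples. For their repaired version of the multi-step bootstrapping algorithm AMB \citep{xu2021fine}, $Z$ is the set $Z_{\rm mul}$ of \emph{tied} optimal triples. So UCB pays for every state, while AMB stops paying once it knows the best action there.

In continuous spaces, the standard instance-dependent bounds are of the first kind. If $Q^\star$ is Lipschitz, adaptive $Q$-learning has regret $\tilde O(K^{(z+1)/(z+2)})$, up to powers of $H$ \citep{cao2020,sinclair2023}. The zooming dimension $z$ measures the set of nearly optimal state-action pairs. This set has a point above every state, so it is as hard to cover as the state space, however simple the optimal policy is. For smoothness $\beta>1$, even the worst-case bounds fall short of the bandit rate $K^{(\beta+d)/(2\beta+d)}$. The best rate we know of with polynomial dependence on $H$ is $K^{(\beta+2d)/(2\beta+2d)}$ \citep{maran2024local}, and it requires Bellman backups of bounded functions to be smooth. This raises the following question:
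\begin{center}
\textit{Can a model-free learner in a continuous MDP pay only for the decision boundary, at the optimal rate for every order of smoothness and with polynomial dependence on the horizon?}
\end{center}
There are two obstacles. \textbf{Optimism is too expensive.} A valid upper bound on $V^\star$ must allow for an undetected bump anywhere in the state space, and one-step bootstrapping passes this uncertainty to every earlier decision. \textbf{High-order regression amplifies errors.} Bootstrapping is stable when predictions are averages of targets \citep{gordon1995}. But nonnegative weights cannot extrapolate, and they reproduce quadratics only if they all sit at the query point. Signed weights may multiply errors by a constant at each step, and hence by $\exp(\Omega(H))$ in total.

We answer the question affirmatively. Our contributions are as follows.

\textbf{A Fine-Grained Bound Beyond Tabular MDPs.} We propose the Zooming Multi-step Bootstrap (ZMB) algorithm. Its regret counts, at each scale, only the cells in which two different actions are nearly optimal (Theorem~\ref{thm:main}). It needs local approximability of $Q^\star$ alone, and only on those cells. In the tabular case it recovers \eqref{eq:tab} with $Z=Z_{\rm mul}$.

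\textbf{Optimal Exponents for Every Smoothness.} For $\beta$-H\"older $Q^\star$, boundary dimension $b$ and margin exponent $\alpha$, ZMB has regret $\tilde O(\mathrm{poly}(H)K^\kappa)$ (Theorem~\ref{thm:holder}), where
\begin{equation}\label{eq:kappa}
\kappa=\frac{\beta+b}{(2+\alpha)\beta+b}.
\end{equation}
This exponent is optimal already for $H=1$ (Theorem~\ref{thm:lower}), so on these classes RL has the same minimax exponent as contextual bandits. For fixed $H$, the same exponent is attainable when only the differences between actions are smooth (Theorem~\ref{thm:contrast}).

\textbf{A Polynomial Separation from UCB.} In \eqref{eq:tab}, the choice between UCB and multi-step bootstrapping affects the coefficient of $\log T$. In continuous MDPs it can change the regret by a factor of $K^{d/(2\beta+d)}$, up to logarithms (Theorem~\ref{thm:ucb}).

\textbf{Technical Novelty.} The action rule and the idea of skipping decided states come from AMB. The main new ingredient is the regressor. It uses signed interpolation only to build a reference function from intervals that are \emph{already certified}. It then groups points so that the residual is almost constant in each group, and estimates that constant by a plain average. Each target therefore has total weight one in the averages that use it. This gives any approximation order with error amplification $1+\delta$, for adaptively chosen inputs, at an additive cost polynomial in $1/\delta$ (Lemma~\ref{lem:width}).

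\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, $\I[\cdot]$ for an indicator and $|I|$ for the length of an interval. For a failure probability $p\le1/2$, let $\iota=\log(2T/p)$.

\textbf{Episodic MDPs.} The state space $\cS$ and action space $\cA$ are measurable spaces. Episode $k\in[K]$ starts at a state $s_1^k$, which may be random or chosen by an adversary. At step $h\in[H]$ the agent plays $a_h^k$, receives a random reward $r_h^k\in[0,1]$ with mean $r_h(s_h^k,a_h^k)$, and moves to $s_{h+1}^k\sim\mathbb P_h(\cdot\mid s_h^k,a_h^k)$. The optimal values satisfy $V^\star_{H+1}=0$, $Q_h^\star=r_h+\mathbb P_hV_{h+1}^\star$ and $V_h^\star(s)=\max_aQ_h^\star(s,a)$. We assume that this maximum is attained and that all suprema and selections below are measurable, as they are for finite $\cA$. Let $\cS_h\subseteq\cS$ be any set that almost surely contains the states visited at step $h$. The learner does not know $\cS_h$.

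\textbf{Suboptimality Gaps.} Let $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$ and $\Delta_h^k=\Delta_h(s_h^k,a_h^k)$. If $\pi^k$ is the policy of episode $k$, then $\Reg=\sum_k(V_1^\star-V_1^{\pi^k})(s_1^k)$. Telescoping the Bellman equation gives
\begin{equation}\label{eq:regret}
\E[\Reg]=\E\sum_{k=1}^K\sum_{h=1}^H\Delta_h^k .
\end{equation}

\begin{definition}
The \textbf{contested set} at step $h$ and scale $\lambda$ is
\[
Z_h(\lambda)=\{(s,a)\in\cS_h\times\cA:\ \Delta_h(s,a)\le\lambda\text{ and }\Delta_h(s,a')\le\lambda\text{ for some }a'\ne a\}.
\]
\end{definition}
At $\lambda=0$ these sets make up $Z_{\rm mul}$. Dropping the condition on $a'$ gives the sets that define the zooming dimension.

\textbf{Local Models.} The learner is given a way to approximate $Q^\star$ at each accuracy.
\begin{definition}\label{def:local}
A \textbf{local model} on a set $\cX$ consists of numbers $D\ge1$ and $B\ge2H$ and, for each $\gamma>0$, a finite partition $\cP_\gamma$ of $\cX$ and a map $\phi_\gamma:\cX\to[-1,1]^D$. A function $f$ \textbf{fits} a cell $C\in\cP_\gamma$ if some $\theta\in[-B,B]^D$ satisfies $|f(x)-\langle\phi_\gamma(x),\theta\rangle|\le\gamma$ for all $x\in C$.
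\end{definition}
Tabular problems, and Lipschitz functions on totally bounded metric spaces, use the constant feature $\phi_\gamma\equiv1$.

Our main example is the \textbf{H\"older model}, in which $\cX=\cS\times\cA$ is identified with $J$ copies of $[0,1]^d$. With finitely many actions there is one copy per action and $d$ is the state dimension. With continuous actions, $J=1$ and $d$ is the joint dimension. Let $q=\lceil\beta\rceil-1$. A function is $(\beta,B)$-H\"older if, on each copy, its derivatives of order at most $q$ are bounded by $B$, and those of order $q$ are $(\beta-q)$-H\"older with constant $B$. On a cube of side $\rho$, its Taylor polynomial has error at most $c_0B\rho^\beta$, where $c_0=c_0(\beta,d)\ge1$. We let $\cP_\gamma$ be the grid of side $1/\lceil(c_0B/\gamma)^{1/\beta}\rceil$. The map $\phi_\gamma$ lists the monomials of degree at most $q$ in the displacement from the cell center. Then every $(\beta,B)$-H\"older function fits every cell.

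\begin{definition}\label{def:dim}
In the H\"older model, an instance has \textbf{boundary dimension} $b\in[0,d]$ if, for all $h$ and $\lambda\in(0,1]$, the set $Z_h(\lambda)$ can be covered by $C_0\lambda^{-b/\beta}$ cubes of side $\lambda^{1/\beta}$. It has \textbf{margin exponent} $\alpha\ge0$ if $\Pr(0<\Delta_h^k\le\lambda)\le C_1\lambda^\alpha$ for all $k$, $h$ and $\lambda>0$, under every algorithm.
\end{definition}
Every instance satisfies these conditions with $b=d$ and $\alpha=0$. In the H\"older model, $O(\cdot)$ and $\Omega(\cdot)$ hide constants depending on $\beta,d,J,\alpha,b,C_0,C_1$, and $\tilde O(\cdot)$ also hides logarithms.

\section{Fine-Grained Regret Upper Bound for Continuous MDPs}
\subsection{The Algorithm and Its Theoretical Guarantees}
ZMB keeps one \emph{interval regressor} for each step. A regressor for an unknown function $f$ has two operations. \textsc{Query}$(x)$ returns an interval meant to contain $f(x)$. \textsc{Update}$(x,[y,y+e])$ supplies a target interval meant to contain an unbiased sample of $f(x)$.

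\textbf{The Interval Regressor.} Its parameters are an interval $I_0$ containing the range of $f$, with $1\le|I_0|\le B$, a noise range $\sigma\ge|I_0|$, and a slack $\delta\in(0,1]$. For each level $\ell\ge0$, set
\[
\lambda_\ell=2^{-\ell}|I_0|,\qquad \gamma_\ell=\delta\lambda_\ell/32,\qquad n_\ell=\lceil\sigma^2\iota/\gamma_\ell^2\rceil .
\]
A \emph{node} is a pair $(\ell,C)$ with $C\in\cP_{\gamma_\ell}$. It holds a $D\times D$ matrix $U$, initially $\lambda_\ell/B$ times the identity, and a vector $v\in\mathbb R^D$, initially zero. The columns of $U$ are anchor features, and $v$ holds approximate values at those anchors. For $x\in C$, define
\[
c(x)=U^{-1}\phi_{\gamma_\ell}(x),\qquad \rf(x)=\langle c(x),v\rangle .
\]
The point $x$ is \emph{covered} if $\|c(x)\|_\infty\le2$. Covered points with the same integer vector $\lfloor 32D\,c(x)/\delta\rfloor$ form a \emph{bucket}. A bucket is opened by its first update, and it groups its updates into consecutive \emph{batches} of size $n_\ell$. Algorithm~\ref{alg:reg} gives the two operations.

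\begin{algorithm}[ht]
\caption{Interval regressor}\label{alg:reg}
\begin{algorithmic}[1]
\Function{Query}{$x$}
\State $I\gets I_0$.
\For{$\ell=0,1,\dots$, at the level-$\ell$ node containing $x$,}
\State \textbf{if} $x$ is not covered, or its bucket stores no interval, \textbf{then return} $I$.
\State $I'\gets\rf(x)+(\text{the interval stored in the bucket of }x)$.
\State \textbf{if} $|I'|>\lambda_\ell/2$ \textbf{then return} the shorter of $I$ and $I'$; \textbf{else} $I\gets I'$.
\EndFor
\EndFunction
\Procedure{Update}{$x,[y,y+e]$}
\State Go to the node $(\ell,C)$ at which \textsc{Query}$(x)$ stops, and let $I$ be the interval it returns.
\If{$|c_i(x)|>2$ for some $i$} \Comment{a swap}
\State Set column $i$ of $U$ to $\phi_{\gamma_\ell}(x)$ and $v_i$ to the midpoint of $I$.
\State Delete all buckets of this node.
\Else
\State Add $(y-\rf(x),e)$ to the current batch of the bucket of $x$.
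\If{this batch now has $n_\ell$ entries, with average $(m,\bar e)$,}
\State Overwrite the stored interval with $m-4\gamma_\ell+[0,\max\{\bar e+8\gamma_\ell,\lambda_\ell/2\}]$.
\State Start a new batch.
\EndIf
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

A query enters level $\ell$ with $|I|=\lambda_\ell$. Hence
\begin{equation}\label{eq:len}
\text{a query that stops at level $\ell$ returns an interval of length in }(\lambda_\ell/2,\lambda_\ell].
\end{equation}

\textbf{Zooming Multi-step Bootstrap.} Algorithm~\ref{alg:zmb} plays the most uncertain action among those that may be optimal. Only finitely many interval lengths occur at any time, so such an action exists. A step with a single candidate is \emph{decided}. At a decided step, ZMB passes the observed reward backward and fits nothing.

\begin{algorithm}[ht]
\caption{Zooming Multi-step Bootstrap (ZMB)}\label{alg:zmb}
\begin{algorithmic}[1]
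\State For each $h$, create a regressor on $\cS\times\cA$ with $I_0=[0,H]$, $\sigma=H$ and $\delta=1/H$.
\For{episode $k=1,\dots,K$}
\For{step $h=1,\dots,H$}
\State $[\underline Q(a),\overline Q(a)]\gets\textsc{Query}_h(s_h^k,a)$ for all $a$, and $\underline V_h^k\gets\sup_a\underline Q(a)$.
\State $A_h^k\gets\{a:\overline Q(a)\ge\underline V_h^k\}$.
\State Play $a_h^k\in A_h^k$ maximizing $\overline Q(a)-\underline Q(a)$, and let $w_h^k$ be this maximum.
\EndFor
\State $(Y_{H+1}^k,W_{H+1}^k)\gets(0,0)$.
\For{$h=H,\dots,1$}
\If{$|A_h^k|=1$}
\State $(Y_h^k,W_h^k)\gets(r_h^k+Y_{h+1}^k,\,W_{h+1}^k)$.
\Else
\State $\textsc{Update}_h\big((s_h^k,a_h^k),\ r_h^k+Y_{h+1}^k+[0,W_{h+1}^k]\big)$.
\State $(Y_h^k,W_h^k)\gets(\underline V_h^k,\,w_h^k)$.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

ZMB keeps no past trajectories. Nodes are allocated when first updated, and a batch needs only two running sums and a count. A query takes $O(D^2\log(2K))$ arithmetic operations and table lookups, so ZMB runs in polynomial time when $\cA$ is finite.

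Let $\Gamma$ be a deterministic bound on the number of swaps plus the number of buckets ever opened at one node. By Lemma~\ref{lem:budget} below, we can take $\Gamma=3$ for the constant feature and $\Gamma=O(H^d\log(BK))$ in the H\"older model. Let $N_h(\lambda)$ be the number of cells of $\cP_{\lambda/(32H)}$ that meet $Z_h(2\lambda)$.

\begin{theorem}\label{thm:main}
Let $\lambda_\ell=2^{-\ell}H$. Suppose that, for all $h$ and $\ell$, $Q_h^\star$ fits the cells counted by $N_h(\lambda_\ell)$. Then with probability at least $1-p$, ZMB satisfies, simultaneously for all $\varepsilon>0$,
\begin{equation}\label{eq:main}
\sum_{k=1}^K\sum_{h=1}^H\Delta_h^k\,\I[\Delta_h^k>\varepsilon]\le c\,\Gamma H^5\iota\sum_{h=1}^H\ \sum_{\ell:\,\lambda_\ell>\varepsilon/12}\frac{N_h(\lambda_\ell)}{\lambda_\ell},
\end{equation}
where $c$ is a universal constant.
\end{theorem}

In a tabular MDP, use singleton cells and $\varepsilon=\Delta_{\min}/2$. A suboptimal pair is counted only when $2\lambda_\ell\ge\Delta_h(s,a)$, and a unique optimal action is counted only together with a suboptimal action at the same state. So \eqref{eq:main} reduces to \eqref{eq:tab} with $Z=Z_{\rm mul}$. In the H\"older model, Theorem~\ref{thm:main} gives the following rate, proved in Appendix~\ref{app:holder}.

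\begin{theorem}\label{thm:holder}
Let every $Q_h^\star$ be $(\beta,B)$-H\"older, and let the instance have boundary dimension $b$ and margin exponent $\alpha$. Without knowing $b$, $\alpha$, $C_0$ or $C_1$, ZMB with $p=1/(2T)$ satisfies
\[
\E[\Reg]=O\big(H\,\Xi^{1-\kappa}K^{\kappa}\big),\qquad \Xi=H^{5+d}(BH)^{d/\beta}\log^2(BT),
\]
with $\kappa$ as in \eqref{eq:kappa}. For $\beta\le1$, the factor $H^d$ can be omitted from $\Xi$.
\end{theorem}

Here are four special cases, with logarithms and powers of $H$ and $B$ suppressed.
\begin{itemize}
\item \textbf{Worst case.} With $b=d$ and $\alpha=0$, the regret is $K^{(\beta+d)/(2\beta+d)}$. This needs no coverage condition and no smoothness of the transitions.
\item \textbf{Regular decision boundaries.} Let $\cA$ be finite and $\beta\ge1$. Suppose that the states contested at scale $\lambda$ lie within $O(\lambda)$ of finitely many fixed Lipschitz hypersurfaces. Then $b=d-1$. If the initial and transition densities are bounded above, then $\alpha=1$, and the regret is $K^{(\beta+d-1)/(3\beta+d-1)}$. For a Lipschitz threshold problem on a line this is $K^{1/3}$, while the zooming bound is $K^{2/3}$.
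\item \textbf{Volume conditions.} Let $\cA$ be finite, $\beta\le1$, and the densities bounded above. Suppose that the states contested at scale $\lambda$, with $\cS_h=\cS$, have volume $O(\lambda^\alpha)$, where $\alpha\beta\le d$. A cube of side $\lambda^{1/\beta}$ that contains such a state is contested throughout at scale $O(B\lambda)$, so $b=d-\alpha\beta$. The regret is $K^{1-\beta(1+\alpha)/(2\beta+d)}$, the contextual bandit rate of \citet{perchet2013}.
\item \textbf{Continuous actions.} Let $\beta\ge2$ and $\Delta_h(s,a)=\Omega(\|a-\pi_h^\star(s)\|^2)$ with $\pi_h^\star$ Lipschitz. Since $\sqrt\lambda\le\lambda^{1/\beta}$, we can take $b$ to be the state dimension. The action dimension drops out of the exponent.
\end{itemize}

\textbf{Remark:} We claim optimality only for the exponent of $K$. When $B=O(H)$, the power of $H$ in the worst-case bound is at most $7/2+\min\{\beta,d/2\}$. For $\beta=1$, the zooming bounds have a smaller power of $H$ than ours. ZMB must be given $\beta$ and $B$.

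\subsection{The Analytical Framework}
The proof of Theorem~\ref{thm:main} has three parts. The lemmas are proved in Appendix~\ref{app:lemmas}.

(1) The regressor returns valid intervals, and their total excess length is controlled by that of its targets.

(2) The multi-step targets contain unbiased samples of $Q^\star$, and ZMB updates only at contested pairs.

(3) A recursion over steps combines the two.

\subsubsection{High-Order Regression with Amplification Close to One}
Attach to each update $(x_t,[y_t,y_t+e_t])$ a number $y_t^\star$, its \emph{ideal label}, which the regressor does not see. The update is \emph{truthful} if $y_t^\star\in[y_t,y_t+e_t]$. A completed batch at level $\ell$ is \emph{accurate} if the average of $y_t^\star-f(x_t)$ over the batch lies in $[-\gamma_\ell,\gamma_\ell]$.

\begin{lemma}\label{lem:valid}
Suppose that all updates so far are truthful, all completed batches are accurate, and $f$ fits the cell of every node updated so far. Then $f(x)\in\textnormal{\textsc{Query}}(x)$ for every $x$.
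\end{lemma}

\begin{lemma}\label{lem:budget}
During $K$ updates, every query stops at a level $\ell\le\log_4K$. Moreover, one can take
\begin{itemize}
\item[(a)] $\Gamma=3$ for the constant feature;
\item[(b)] $\Gamma=O\big((130D/\delta)^D\,D\log(BDK)\big)$ for any local model;
\item[(c)] $\Gamma=O(\delta^{-d}\log(BK))$ for the H\"older model.
\end{itemize}
\end{lemma}

The next lemma is the central estimate. It holds for every sequence of updates.
\begin{lemma}\label{lem:width}
Let $w_t$ be the length of $\textnormal{\textsc{Query}}(x_t)$ just before update $t$, and let $M_\ell$ be the number of level-$\ell$ nodes that are ever updated. For every $\varepsilon>0$,
\[
\sum_t(w_t-\varepsilon)_+\le\sum_t\big((1+\delta)e_t-\varepsilon\big)_++\frac{2048\,\Gamma\sigma^2\iota}{\delta^2}\sum_{\ell:\,\lambda_\ell>\varepsilon}\frac{M_\ell}{\lambda_\ell}.
\]
\end{lemma}
The feature dimension enters only the additive term. The factor on $e_t$, which is compounded $H$ times, is $1+\delta$ for every approximation order.

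\subsubsection{Validity of the Multi-Step Targets}
\citet{zhang2025q} pointed out that the bootstrapping step is random, so the martingale property of multi-step targets needs proof. We define the ideal label by stopping at the first later step that is undecided \emph{or suboptimal}. This label is unbiased whether or not the intervals are valid. When they are valid, it lies in the target interval.

\begin{lemma}\label{lem:good}
Under the assumption of Theorem~\ref{thm:main}, with probability at least $1-p$, the following holds for all $(k,h)$. If the step is decided, then $\Delta_h^k=0$. Otherwise $(s_h^k,a_h^k)\in Z_h(2w_h^k)$.
\end{lemma}

\subsubsection{Recursion over Steps}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:good}. By \eqref{eq:len}, an update of regressor $h$ at level $\ell$ occurs at a point of $Z_h(2\lambda_\ell)$. So this regressor has $M_\ell\le N_h(\lambda_\ell)$. Define
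\[
F_h(\varepsilon)=\sum_{k=1}^K(W_h^k-\varepsilon)_+,\qquad \cost_h(\varepsilon)=2048\,\Gamma H^4\iota\sum_{\ell:\,\lambda_\ell>\varepsilon}\frac{N_h(\lambda_\ell)}{\lambda_\ell}.
\]
If step $h$ of episode $k$ is undecided, its update has query length $W_h^k$ and target length $W_{h+1}^k$. If it is decided, then $W_h^k=W_{h+1}^k$. Apply Lemma~\ref{lem:width} to the undecided episodes and add the decided ones:
\[
F_h(\varepsilon)\le\sum_{k=1}^K\big((1+\delta)W_{h+1}^k-\varepsilon\big)_++\cost_h(\varepsilon)=(1+\delta)F_{h+1}\Big(\frac{\varepsilon}{1+\delta}\Big)+\cost_h(\varepsilon).
\]
We have $F_{H+1}=0$ and $(1+\delta)^H\le3$, and each $\cost_t$ is nonincreasing. Hence $F_h(\varepsilon)\le3\sum_{t=1}^H\cost_t(\varepsilon/3)$.

If $\Delta_h^k>\varepsilon$, then the step is undecided and $W_h^k\ge\Delta_h^k/2$, so $\Delta_h^k\le4(W_h^k-\varepsilon/4)$. The left side of \eqref{eq:main} is therefore at most
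\[
4\sum_{h=1}^HF_h(\varepsilon/4)\le12H\sum_{t=1}^H\cost_t(\varepsilon/12).\qedhere
\]
\end{proof}

\section{Regret Lower Bounds}
In this section $\cS=[0,1]^d$ with $d\ge1$, there are two actions, and $B_0$ is a sufficiently large constant depending on $\beta$ and $d$. The proofs are in Appendix~\ref{app:lower}.

\subsection{Lower Bound for All Algorithms}
Part (a) below shows that the count of contested cells cannot be improved near any given one-step instance. Part (b) shows that $\kappa$ is the minimax exponent. The argument is the usual hypercube construction for nonparametric bandits \citep{rigollet2010}.

\begin{theorem}\label{thm:lower}
(a) Let $H=1$, with Bernoulli rewards of means $1/2$ and $1/2+g(s)$, where $g$ is $(\beta,B)$-H\"older and $|g|\le1/4$. Let $\lambda\le1/8$. Suppose that $\{|g|\le\lambda\}$ contains $m$ points at pairwise $\ell_\infty$-distance at least $\lambda^{1/\beta}$, and draw the initial states uniformly from them. For every algorithm there is a $(\beta,B+B_0)$-H\"older $g'$ with $\|g'-g\|_\infty\le2\lambda$ on which
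\[
\E[\Reg]\ge\tfrac1{176}\min\{K\lambda,\ m/\lambda\}.
\]
(b) Let $H\ge1$, $\beta>0$, $b\in[0,d]$, $\alpha\ge0$ and $B\ge B_0$. Every algorithm has $\E[\Reg]=\Omega(K^\kappa)$ on some instance satisfying the assumptions of Theorem~\ref{thm:holder} with $C_0=2^{d+1}$ and $C_1=1$.
\end{theorem}

\subsection{Lower Bound for UCB-Based Algorithms}
We use a continuous version of the example of \citet{simchowitz2019}. The MDP $\mathcal M(\eta,f)$ has $H=2$ and starts at the origin. At step 1, the action \textsf{stay} pays $\eta$ and leads to the origin, while \textsf{go} pays $0$ and leads to a uniformly random state. At step 2, one action pays a Bernoulli reward of mean $f(s)$ and the other pays $0$.

Consider an algorithm that computes functions $\overline Q_1^k$ and $\overline V_2^k$ from past data and is greedy for $\overline Q_1^k$ at step 1. For given $K$ and $\eta$, we call it \emph{UCB-based} if it has two properties.
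\begin{itemize}
\item[(U1)] For every $(\beta,B)$-H\"older $f$ with values in $[0,1]$, with probability at least $0.9$ on $\mathcal M(\eta,f)$, we have $\overline V_2^k\ge V_2^\star$ and $\overline Q_1^k\ge r_1+\mathbb P_1\overline V_2^k$ for all $k$.
\item[(U2)] With probability at least $0.9$ on $\mathcal M(\eta,1/2)$, whenever \textsf{stay} has been played $n\ge1$ times, its index exceeds its value by at most $\Lambda/\sqrt n$, where $\Lambda=K^{o(1)}$.
\end{itemize}
Property (U1) follows from the strong optimism of \citet{simchowitz2019}. Property (U2) asks for the usual confidence width along a deterministic path. Some such condition is necessary, since any algorithm becomes greedy if it may inflate the index of its chosen action.

\begin{theorem}\label{thm:ucb}
Fix $B\ge B_0$. For all large $K$ there is $\eta>0$ such that $\mathcal M(\eta,1/2)$ has boundary dimension $0$, with $C_0$ independent of $K$, and on this MDP:
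\begin{itemize}
\item[(a)] ZMB has expected regret $\tilde O(K^{\beta/(2\beta+d)})$;
\item[(b)] every UCB-based algorithm has expected regret $\Omega(K^{(\beta+d)/(2\beta+d)})$.
\end{itemize}
\end{theorem}
As $d/\beta$ grows, the first exponent tends to $0$ and the second to $1$.

\section{Fine-Grained Regret Upper Bound without Smooth Values}
The optimal policy depends only on the \emph{contrasts} $Q_h^\star(s,a)-Q_h^\star(s,a')$, which may be much smoother than the values. For short horizons, their smoothness suffices.

\begin{theorem}\label{thm:contrast}
Let $\cS=[0,1]^d$ and let $\cA$ be finite. Suppose that every contrast is $(\beta,B)$-H\"older in $s$, and that the instance has boundary dimension $b$ and margin exponent $\alpha$. The function $V^\star$ may be discontinuous everywhere. There is a polynomial-time model-free algorithm, which knows neither $b$ nor $\alpha$, with
\[
\E[\Reg]=O\big(5^{(1+\alpha)H}H^4B^{d/\beta}\log^2(BT)\,K^\kappa\big).
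\]
\end{theorem}
The algorithm randomizes between two candidate actions and applies the interval regressor to their contrast. Its ideal label adds the later gaps back to the return, as in the estimation of dynamic treatment regimes \citep{murphy2003,robins2004}. Appendix~\ref{app:contrast} gives the algorithm and the proof.

\section{Conclusion}
In a continuous MDP with smooth $Q^\star$, a model-free learner needs accurate values only near the decision boundary. ZMB attains the resulting minimax exponent for every smoothness, boundary dimension and margin, with polynomial dependence on the horizon. UCB-based exploration can be polynomially worse. We leave open the optimal power of $H$, and in particular whether it must grow with $\min\{\beta,d\}$.

\appendix
\bigskip\noindent
Appendix~\ref{app:related} discusses related work. Appendix~\ref{app:lemmas} proves the lemmas behind Theorem~\ref{thm:main}. Appendices~\ref{app:holder}--\ref{app:contrast} prove the remaining theorems.

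\section{Related Work}\label{app:related}
\textbf{Gap-Dependent Regret in Tabular MDPs.} Fine-grained bounds for model-based methods are due to \citet{simchowitz2019}, \citet{dann2021} and \citet{chen2025}. \citet{xu2021fine} introduced AMB and showed that tied optimal actions cannot be ignored, which is why our contested sets include exact ties. \citet{zhang2025q} repaired AMB and analyzed UCB-Hoeffding, and \citet{zhang2026} treated variance-based bonuses.

\textbf{Continuous MDPs.} \citet{song2019} and \citet{sinclair2019} obtained $K^{(d+1)/(d+2)}$ for Lipschitz $Q^\star$. \citet{cao2020} and \citet{sinclair2023} replaced $d$ by the zooming dimension, following \citet{slivkins2014}. That rate is optimal over classes defined by the zooming dimension, and Theorem~\ref{thm:holder} distinguishes easier instances within those classes. For higher smoothness, \citet{maran2024local} use local Taylor features under a condition on the Bellman operator, and \citet{maran2024proj} obtain the optimal accuracy exponent with a generative model. Kernel-based RL \citep{vakili2023,hu2026} places smoothness assumptions on the transitions. The minimax exponents of \citet{hu2026} use an assumption that bounds state densities, so they concern a different class.

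\textbf{Margins and Decision Boundaries.} For $b=d$, the exponent $1-\kappa$ is the classification exponent of \citet{audibert2007} without a lower bound on the density. Box counting of decision boundaries appears in \citet{scott2006}. Contextual bandits with margins are studied by \citet{rigollet2010}, \citet{perchet2013} and \citet{hu2022}. The last work gets faster rates for $\beta>1$ by assuming densities bounded below and regular decision regions, which we do not assume. \citet{farahmand2011} and \citet{hu2021} use margins in RL to turn value errors into fast rates, without addressing exploration.

\textbf{Regression Techniques.} The swap rule is the barycentric spanner update of \citet{awerbuch2008}. The cascade of levels follows \citet{auer2002}. Batch averages and reference functions appear in \citet{zhang2020}, where the reference reduces variance. Ours raises the approximation order of an average. A local model with a single cell is linear $Q^\star$-realizability, for which no bound polynomial in both $D$ and $H$ is possible \citep{weisz2021}. So the bound on $\Gamma$ in Lemma~\ref{lem:budget}(b) cannot be made polynomial.

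\section{Proof of the Lemmas in Section 3.2}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:valid}}
For each node that is updated, fix a vector $\theta$ as in Definition~\ref{def:local}. We show by induction over the updates that each such node $(\ell,C)$ satisfies:
\begin{itemize}
\item[(i)] $\|U^\top\theta-v\|_\infty\le\lambda_\ell$;
\item[(ii)] each stored interval contains $f(x)-\rf(x)$ for every $x$ in its bucket.
\end{itemize}
Both hold initially, since $\|\theta\|_\infty\le B$ and no interval is stored. Nodes that have not been updated store nothing, so (ii) implies that all queries are valid. An update changes only one node.

Consider a swap at $x$. By induction and \eqref{eq:len}, the interval $I$ contains $f(x)$ and has length at most $\lambda_\ell$. The new value $v_i$ therefore satisfies $|\langle\phi_{\gamma_\ell}(x),\theta\rangle-v_i|\le\gamma_\ell+\lambda_\ell/2\le\lambda_\ell$. This preserves (i). All buckets of the node are deleted, so (ii) holds too.

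Now consider the completion of a batch. For every $x\in C$, we have $\phi_{\gamma_\ell}(x)=Uc(x)$, and so
\[
\big|f(x)-\rf(x)-\langle c(x),U^\top\theta-v\rangle\big|\le\gamma_\ell .
\]
Two points $x,x'$ of one bucket satisfy $\|c(x)-c(x')\|_1\le\delta/32$. By (i),
\begin{equation}\label{eq:osc}
|(f-\rf)(x)-(f-\rf)(x')|\le2\gamma_\ell+\delta\lambda_\ell/32=3\gamma_\ell .
\end{equation}
No swap occurred at this node during the batch, so all its entries use the current function $\rf$. By truthfulness and accuracy, the batch average of $f-\rf$ lies in $[m-\gamma_\ell,\,m+\bar e+\gamma_\ell]$. By \eqref{eq:osc}, every value of $f-\rf$ on the bucket lies in $[m-4\gamma_\ell,\,m+\bar e+4\gamma_\ell]$, which is contained in the new stored interval. This preserves (ii). Other updates change neither $U$, $v$ nor a stored interval.\qed

\subsection{Proof of Lemma~\ref{lem:budget}}
A query reaches level $\ell\ge1$ only after a batch has been completed at level $\ell-1$. Then $K\ge n_{\ell-1}\ge1024\cdot4^{\ell-1}\ge4^\ell$. This proves the first claim and gives $\lambda_\ell\ge1/\sqrt K$ at every updated node.

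A swap multiplies $|\det U|$ by $|c_i(x)|>2$, so $U$ stays invertible. Initially $|\det U|=(\lambda_\ell/B)^D$. Every column has norm at most $\sqrt D$, so $|\det U|\le D^{D/2}$ by Hadamard's inequality. A node therefore has at most $D\log_2(B\sqrt{DK})$ swaps. It remains to count the buckets for a fixed $U$.

For the constant feature there is at most one bucket. After one swap $c(x)=1$, so no second swap occurs. This proves (a).

In general, let $\mu=32D/\delta$. For covered $x$, each coordinate of $\lfloor\mu c(x)\rfloor$ takes at most $4\mu+2\le130D/\delta$ values. This proves (b).

For (c) we use the sign-pattern bound \citep[Section 6.2]{matousek2002}: $m$ real polynomials of degree at most $q$ in $d$ variables realize $O(m^d)$ sign vectors in $\{-,0,+\}^m$, with a constant depending only on $d$ and $q$. The bucket of a covered point is determined by the signs of the polynomials $\mu c_i(x)-j$, for $i\in[D]$ and integers $|j|\le2\mu+1$. There are $O(1/\delta)$ of these, so there are $O(\delta^{-d})$ buckets.\qed

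\subsection{Proof of Lemma~\ref{lem:width}}
By \eqref{eq:len}, updates at levels with $\lambda_\ell\le\varepsilon$ contribute nothing to the left side. Consider the other levels. A bucket that is deleted and later reopened counts as a new bucket.

At one node, at most $\Gamma n_\ell$ updates are swaps or belong to the first batch of a bucket. Each contributes at most $\lambda_\ell$. Since $n_\ell\lambda_\ell\le2048\sigma^2\iota/(\delta^2\lambda_\ell)$, these updates are accounted for by the last term of the lemma.

Every other update belongs to a batch $\mathcal B$, possibly incomplete, that directly follows a completed batch $\mathcal B^-$ of the same bucket. Let $\bar e$ be the average of $e_t$ over $\mathcal B^-$. The queries in $\mathcal B$ stopped at this node, so the stored interval is longer than $\lambda_\ell/2$. Its length is therefore $\bar e+8\gamma_\ell$, where $8\gamma_\ell=\delta\lambda_\ell/4\le\lambda_\ell/4$. It follows that $\bar e>\lambda_\ell/4$, and that $w_t\le\bar e+8\gamma_\ell\le(1+\delta)\bar e$ for all $t\in\mathcal B$. By Jensen's inequality,
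\[
\sum_{t\in\mathcal B}(w_t-\varepsilon)_+\le n_\ell\big((1+\delta)\bar e-\varepsilon\big)_+\le\sum_{t\in\mathcal B^-}\big((1+\delta)e_t-\varepsilon\big)_+ .
\]
Batches are disjoint, and each directly precedes at most one batch. Summing over $\mathcal B$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:good}}
We first show that adaptively formed batches are accurate.
\begin{lemma}\label{lem:conc}
Suppose that a regressor receives at most one update in each of $K$ episodes. Let $(\mathcal G_k)$ be a filtration such that $\mathcal G_k$ determines the state of the regressor at the start of episode $k$, whether it is updated in that episode, and the update point $x_k$. Suppose that the ideal label $y_k^\star$ is $\mathcal G_{k+1}$-measurable, lies in a fixed interval of length $\sigma$, and satisfies $\E[y_k^\star\mid\mathcal G_k]=f(x_k)$. Then all completed batches are accurate with probability at least $1-2Ke^{-\iota}$.
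\end{lemma}
\begin{proof}
Fix $j\in[K]$ and condition on $\mathcal G_j$. Suppose that the update in episode $j$ is the first entry of a batch, at level $\ell$. For $k\ge j$, let $\chi_k$ indicate that episode $k$ contributes to this batch. Then $\chi_k$ is $\mathcal G_k$-measurable and $\sum_k\chi_k\le n_\ell$. Put $X=\sum_k\chi_k(y_k^\star-f(x_k))$. Applying Hoeffding's lemma episode by episode gives, for every $u\in\mathbb R$,
\[
\E\Big[\exp\Big(uX-\frac{u^2\sigma^2}{8}\sum_k\chi_k\Big)\,\Big|\,\mathcal G_j\Big]\le1 .
\]
Hence $\Pr(|X|>n_\ell\gamma_\ell\mid\mathcal G_j)\le2\exp(-2n_\ell\gamma_\ell^2/\sigma^2)\le2e^{-\iota}$. Take a union bound over $j$.
\end{proof}

\textbf{Ideal labels.} Let $\mathcal F_{k,h}$ be the history up to and including $(s_h^k,a_h^k)$. Let $\tau=\tau(k,h)$ be the first step $t>h$ of episode $k$ that is undecided or has $\Delta_t^k>0$, with $\tau=H+1$ if there is none. Define
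\[
y_{k,h}^\star=\sum_{t=h}^{\tau-1}r_t^k+V_\tau^\star(s_\tau^k)\in[0,H].
\]
For $h<t<\tau$ we have $V_t^\star(s_t^k)=Q_t^\star(s_t^k,a_t^k)$, and therefore
\[
y_{k,h}^\star-Q_h^\star(s_h^k,a_h^k)=\sum_{t=h}^H\I[t<\tau]\big(r_t^k+V_{t+1}^\star(s_{t+1}^k)-Q_t^\star(s_t^k,a_t^k)\big).
\]
The event $\{t<\tau\}$ lies in $\mathcal F_{k,t}$, and the bracket has mean zero given $\mathcal F_{k,t}$. So $\E[y_{k,h}^\star\mid\mathcal F_{k,h}]=Q_h^\star(s_h^k,a_h^k)$. Apply Lemma~\ref{lem:conc} to each regressor $h$, with $\mathcal G_k=\mathcal F_{k,h}$ and $\mathcal G_{K+1}$ the whole history. With probability at least $1-2Te^{-\iota}=1-p$, all completed batches of all regressors are accurate. We work on this event.

\textbf{Induction over episodes.} Assume that all updates before episode $k$ were truthful and took place at nodes whose cells $Q^\star$ fits. By Lemma~\ref{lem:valid}, all intervals queried in episode $k$ are valid.

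Fix $h$, write $s=s_h^k$, and let $a^\star$ be optimal at $s$. Then $\overline Q(a^\star)\ge V_h^\star(s)\ge\underline V_h^k$, so $a^\star\in A_h^k$. In particular, a decided step has $\Delta_h^k=0$. At an undecided step, the interval of $a^\star$ has length at most $w_h^k$, so
\begin{equation}\label{eq:V}
\underline V_h^k\le V_h^\star(s)\le\underline Q(a^\star)+w_h^k\le\underline V_h^k+w_h^k .
\end{equation}
Every $a\in A_h^k$ has $Q_h^\star(s,a)\ge\overline Q(a)-w_h^k\ge\underline V_h^k-w_h^k$, and hence $\Delta_h(s,a)\le2w_h^k$. There are at least two such actions, so $(s,a_h^k)\in Z_h(2w_h^k)$. This proves the claims of the lemma for episode $k$.

It remains to extend the induction hypothesis. If the update at step $h$ is at level $\ell$, then $w_h^k\le\lambda_\ell$. Its cell is then counted by $N_h(\lambda_\ell)$, so $Q_h^\star$ fits it. Since decided steps have zero gap, $\tau(k,h)$ is the next undecided step, or $H+1$. The target interval is therefore $\sum_{t=h}^{\tau-1}r_t^k+[Y_\tau^k,Y_\tau^k+W_\tau^k]$. It contains $y_{k,h}^\star$, by \eqref{eq:V} at step $\tau$ if $\tau\le H$ and trivially otherwise. So the update is truthful.\qed

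\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}
For $\lambda\le H$, the cells of $\cP_{\lambda/(32H)}$ have side $\Omega((\lambda/(BH))^{1/\beta})$. If $\lambda\le1/2$, then $Z_h(2\lambda)$ is covered by $O(\lambda^{-b/\beta})$ cubes of side $(2\lambda)^{1/\beta}$, and each of them meets $O((BH)^{d/\beta})$ cells. If $\lambda>1/2$, the whole partition has $O((BH)^{d/\beta})$ cells. Summing a geometric series gives, for $\varepsilon\le1$,
\[
\sum_{\ell:\,\lambda_\ell>\varepsilon/12}\frac{N_h(\lambda_\ell)}{\lambda_\ell}=O\big((BH)^{d/\beta}\varepsilon^{-1-b/\beta}\big).
\]
By the margin condition, gaps of size at most $\varepsilon$ contribute at most $C_1HK\varepsilon^{1+\alpha}$ to \eqref{eq:regret}. The failure event of Theorem~\ref{thm:main} contributes at most $pTH\le H$. With Lemma~\ref{lem:budget}(c),
\[
\E[\Reg]=O\big(HK\varepsilon^{1+\alpha}+H\,\Xi\,\varepsilon^{-1-b/\beta}\big).
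\]
If $K\ge\Xi$, take $\varepsilon=(\Xi/K)^{\beta/((2+\alpha)\beta+b)}$. Both terms then equal $H\Xi^{1-\kappa}K^\kappa$. If $K<\Xi$, the regret is at most $HK\le H\Xi^{1-\kappa}K^\kappa$. For $\beta\le1$ the feature is constant, and we use Lemma~\ref{lem:budget}(a) instead.\qed

\section{Proof of the Lower Bounds}\label{app:lower}
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and support in $(-1/2,1/2)^d$. Let $\rho\le1$, and let the points $z_j$ be $\rho$-separated in $\ell_\infty$. The functions $\psi((\cdot-z_j)/\rho)$ have disjoint supports. Any combination of them with coefficients at most $2\rho^\beta$ in absolute value is $(\beta,B_0-1)$-H\"older, for a suitable $B_0(\beta,d)$. We also use the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for the Bernoulli divergence.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\rho=\lambda^{1/\beta}$, and let $z_1,\dots,z_m$ be the given points. We prove a slightly more general bound. Each $z_j$ is the initial state with probability $\omega/m$, where $\omega\in(0,1]$, and any remaining mass is placed on one more $\rho$-separated point $z_0$. For $\xi\in\{\pm1\}^m$, define
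\[
g_\xi(s)=g(s)+\sum_{j=1}^m(\xi_j\lambda-g(z_j))\,\psi((s-z_j)/\rho).
\]
Then $g_\xi$ is $(\beta,B+B_0)$-H\"older, $\|g_\xi-g\|_\infty\le2\lambda$ and $g_\xi(z_j)=\xi_j\lambda$.

Let $K'=\min\{K,\lceil m/(44\omega\lambda^2)\rceil\}$ and $k\le K'$. Flipping $\xi_j$ affects observations only at $z_j$, and $\mathrm{kl}(\frac12+\lambda,\frac12-\lambda)\le22\lambda^2$. So the two laws of the first $k-1$ episodes have divergence at most $22\lambda^2(k-1)\omega/m\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The state $s_1^k$ is independent of the past. Hence, for uniform $\xi$ and given $s_1^k=z_j$, the algorithm picks the wrong action with probability at least $1/4$. Some $\xi$ therefore satisfies
\begin{equation}\label{eq:assouad}
\E[\Reg]\ge K'\omega\lambda/4\ge\tfrac1{176}\min\{K\omega\lambda,\ m/\lambda\}.
\end{equation}
Taking $\omega=1$ proves (a).

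For (b), take $g=0$, $\lambda=\frac18K^{-\beta/((2+\alpha)\beta+b)}$ and $\omega=\lambda^\alpha$. Let $n=\lfloor\rho^{-b/d}\rfloor\ge1$, and let $\cS_1=\rho\{0,\dots,n\}^d\subseteq[0,1]^d$. Let $z_0$ be the origin and $z_1,\dots,z_m$ the other points of $\cS_1$, so that $m\ge\rho^{-b}/2$.

The only positive gap is $\lambda$, and it occurs with probability at most $\lambda^\alpha$. So the margin condition holds with $C_1=1$. Next, cover $\cS_1$ by cubes of side $u\le1$. If $u\le\rho$, then $(n+1)^d\le2^du^{-b}$ cubes suffice. If $u>\rho$, then $(1+\rho^{1-b/d}/u)^d\le2^du^{-b}$ cubes suffice. With two actions, the boundary dimension is $b$ with $C_0=2^{d+1}$. Both terms in \eqref{eq:assouad} are $\Omega(K^\kappa)$. For $H>1$, let all later steps take place at the origin and pay nothing.\qed

\subsection{Proof of Theorem~\ref{thm:ucb}}
Let $n=\lceil K^{1/(2\beta+d)}\rceil$, $\zeta=n^{-\beta}/40$ and $\eta=\frac\zeta6\int\psi$, so that $\eta=\Theta(K^{-\beta/(2\beta+d)})$.

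(a) In $\mathcal M(\eta,1/2)$, each $Q_h^\star(\cdot,a)$ is constant. The set $Z_1(\lambda)$ has at most two points, and $Z_2(\lambda)$ is empty for $\lambda<1/2$. So $b=0$, and $N_h(\lambda_\ell)=O(1)$ for all $h$ and $\ell$. Every positive gap is at least $\eta$. Theorem~\ref{thm:main} with $\varepsilon=\eta/2$ and $p=1/(2T)$ gives expected regret $\tilde O(1/\eta)$.

(b) Divide $[0,1]^d$ into $n^d$ cubes $R_j$ with centers $z_j$, and let $f_j(s)=\frac12+\zeta\psi(n(s-z_j))$. Let $P_0$ and $P_j$ be the laws of the interaction on $\mathcal M(\eta,1/2)$ and $\mathcal M(\eta,f_j)$. The origin is outside the support of every bump, so an episode visits the support of bump $j$ with probability at most $n^{-d}$. Hence $\mathrm{KL}(P_0\|P_j)\le6K\zeta^2n^{-d}\le6/1600$, and the total variation distance is below $0.05$.

Let $\mathcal E_j$ be the event that $\int_{R_j}\overline V_2^k\ge\int_{R_j}f_j$ for all $k$. By (U1), $P_j(\mathcal E_j)\ge0.9$, so $P_0(\mathcal E_j)\ge0.85$. By Markov's inequality, at least half of the events $\mathcal E_j$ hold with $P_0$-probability at least $0.7$. With $P_0$-probability at least $1/2$, the events in (U1) and (U2) hold as well.

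On this intersection $\overline V_2^k\ge1/2$ everywhere, and so for every $k$,
\[
\overline Q_1^k(0,\mathsf{go})\ge\int\overline V_2^k\ge\frac12+\frac\zeta2\int\psi=\frac12+3\eta .
\]
Once \textsf{stay} has been played $\lceil\Lambda^2/\eta^2\rceil$ times, its index is at most $\frac12+2\eta$, and it is never played again. Since $\Lambda^2/\eta^2=K^{2\beta/(2\beta+d)+o(1)}$, the action \textsf{go} is played at least $K/2$ times when $K$ is large. Its gap is $\eta$, so $\E[\Reg]\ge\eta K/4$.\qed

\section{Proof of Theorem~\ref{thm:contrast}}\label{app:contrast}
\textbf{Algorithm.} For each $h$, run Algorithm~\ref{alg:reg} for $f_h(s,a,a')=Q_h^\star(s,a)-Q_h^\star(s,a')$. Use the H\"older model with one copy of the cube for each ordered pair $a\ne a'$. Set $I_0=[-H,H]$, $\sigma=4H^2$, $\delta=1$ and $p=1/(2T)$.

At state $s=s_h^k$, call $a'$ a \emph{candidate} unless $\textsc{Query}_h(s,a,a')\subset(0,\infty)$ for some $a$.
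\begin{itemize}
\item If there is at most one candidate, play it (or any action if there is none) and set $w_h^k=0$.
\item Otherwise, choose the ordered pair $(a,a')$ of distinct candidates with the longest interval, and let $w_h^k$ be its length. Draw a uniform sign $\xi$, and play $a$ if $\xi=1$ and $a'$ if $\xi=-1$. After the episode, let $G=\sum_{t\ge h}r_t^k$. Update at $(s,a,a')$ with the interval whose endpoints are $2\xi G$ and $2\xi(G+\sum_{t>h}w_t^k)$.
\end{itemize}

\textbf{Validity.} The ideal label is $y^\star=2\xi(G+\sum_{t>h}\Delta_t^k)\in[-2H^2,2H^2]$. We have
\[
G+\sum_{t>h}\Delta_t^k-Q_h^\star(s_h^k,a_h^k)=\sum_{t\ge h}\big(r_t^k+V_{t+1}^\star(s_{t+1}^k)-Q_t^\star(s_t^k,a_t^k)\big),
\]
and the right side has mean zero given the history through $a_h^k$. So, given the history just before $\xi$ is drawn, $y^\star$ has mean $f_h(s,a,a')$. By Lemma~\ref{lem:conc}, all completed batches are accurate with probability at least $1-p$.

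On this event, suppose that the updates before episode $k$ were truthful. By Lemma~\ref{lem:valid}, its intervals are valid. An optimal action $a^\star$ is then a candidate. For any other candidate $a'$, the interval of $(s,a^\star,a')$ contains both $\Delta_h(s,a')$ and a nonpositive number. So every candidate has gap at most $w_h^k$. In particular $0\le\Delta_t^k\le w_t^k$ for all $t$, and the updates of episode $k$ are truthful. By induction this holds in every episode.

\textbf{Regret.} An update at level $\ell$ has $(s,a)\in Z_h(\lambda_\ell)$. Counting cells as in Appendix~\ref{app:holder} gives $M_\ell=O(B^{d/\beta}(1+\lambda_\ell^{-b/\beta}))$. Let $\varepsilon=K^{-\beta/((2+\alpha)\beta+b)}$. For every threshold at least $\varepsilon$, the last term of Lemma~\ref{lem:width} is at most
\[
L=O\big(H^4B^{d/\beta}\log^2(BT)\,\varepsilon^{-1-b/\beta}\big).
\]
Set $\varepsilon_h=5^{H-h}\varepsilon$, so that $4\sum_{t>h}\varepsilon_t\le\varepsilon_h$, and let $F_h=\sum_k(w_h^k-\varepsilon_h)_+$. The target at step $h$ has length $2\sum_{t>h}w_t^k$. Lemma~\ref{lem:width} gives
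\[
F_h\le\sum_k\Big(4\sum_{t>h}w_t^k-\varepsilon_h\Big)_++L\le4\sum_{t>h}F_t+L .
\]
By backward induction, $F_h\le5^{H-h}L$. If $\Delta_h^k>2\varepsilon_h$, then $\Delta_h^k\le2(w_h^k-\varepsilon_h)$. Using the margin condition for the smaller gaps,
\[
\E[\Reg]\le\sum_{h=1}^H\Big(2\cdot5^{H-h}L+C_1K(2\varepsilon_h)^{1+\alpha}\Big)+H .
\]
Since $\varepsilon^{-1-b/\beta}=K\varepsilon^{1+\alpha}=K^\kappa$, the theorem follows.\qed

\end{document}
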